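\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A Lee--Yang theorem for real eigenvalues]{A Lee--Yang theorem for real eigenvalues with arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The real Ginibre ensemble, its elliptic deformation, and products of real Ginibre or truncated orthogonal matrices all have eigenvalue densities of one shape: the modulus of a Vandermonde product, times a weight for each real eigenvalue and a weight for each conjugate pair. We prove a Lee--Yang theorem for every density of this shape. The generating functional of the real eigenvalues does not vanish when the fugacity, which may depend on position, is bounded and has positive real part. Thus the number of conjugate pairs is always a sum of independent Bernoulli variables. Moreover the number of real eigenvalues in any Borel set obeys a local central limit theorem, with an explicit parity factor, whenever its variance diverges. The proof realises the ensemble as a limit of a free fermion chain and makes no use of skew orthogonal polynomials. For weights built from a confining $C^2$ potential whose droplet has a real interior point of positive density, we also prove that the mean and variance of the number of real eigenvalues have order $\sqrt N$. The local limit theorem then holds with error $O(N^{-1/2})$.
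\end{abstract}

\maketitle

\section{Introduction}

A real $N\times N$ random matrix has a random number $N_\R$ of real eigenvalues, of the same parity as $N$. For standard Gaussian entries, that is for the Ginibre orthogonal ensemble (GinOE), the mean and variance of $N_\R$ both grow like $\sqrt N$; see the review \cite{BF23}. Let $\epsilon\in\{0,1\}$ be the parity of $N$ and set
\begin{equation}\label{Z}
Z_N(\zeta)=\sum_{k\ge0}\Pr(N_\R=2k+\epsilon)\,\zeta^k .
\end{equation}
For the elliptic GinOE with $N$ even, Forrester \cite{Fo23} observed that the zeros of $Z_N$ are real and negative. This upgrades the central limit theorem (CLT) of \cite{BMS23} to a local central limit theorem (LCLT). The argument rests on a derivative formula for certain skew orthogonal polynomials, and that formula fails for products of GinOE or truncated orthogonal matrices. Forrester found numerically that the zeros are still real for small products, and asked for the mechanism.

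We will show that the mechanism lies in the Vandermonde factor alone. Let $\mu$ and $\nu$ be $\sigma$-finite Borel measures on $\R$ and on the open upper half plane $\C_+$ respectively, and put $\Delta(\xi_1,\dots,\xi_N)=\prod_{a<b}(\xi_b-\xi_a)$. Consider configurations of $k$ real points and $l$ conjugate pairs, where $k,l$ range over the solutions of $k+2l=N$. On these define the measure
\begin{equation}\label{Pi}
d\Pi_N=\frac1{k!\,l!}\,\big|\Delta(\bar z_1,z_1,\dots,\bar z_l,z_l,x_1,\dots,x_k)\big|
\prod_{i=1}^k d\mu(x_i)\prod_{j=1}^l d\nu(z_j).
\end{equation}
We assume that its total mass $\Xi_N$ is positive and finite, and refer to $\Pi_N/\Xi_N$ as the ensemble (\ref{Pi}). The weights may depend on $N$.

The eigenvalue law has this form for the GinOE and the elliptic GinOE \cite{LS91,Ed97}, for products of GinOE matrices \cite{FI16}, and for products of truncated orthogonal matrices \cite{FIK20}. Further examples are collected in \cite{BF23}. For any conjugation symmetric $w\ge0$, the choice $d\mu=w\,dx$, $d\nu=2w^2\,d^2z$ gives the roots $\xi_a$ of a random monic real polynomial whose coefficients have density proportional to $\prod_a w(\xi_a)$.

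\begin{theorem}\label{T1}
For every ensemble (\ref{Pi}) and every bounded Borel function $u:\R\to\C$ with $\re u>0$,
\begin{equation}\label{LY}
\E\prod_{i=1}^{N_\R}u(x_i)\ne0 .
\end{equation}
In particular all zeros of $Z_N$ are real and non-positive, and $(N_\R-\epsilon)/2$ is distributed as a sum of independent Bernoulli variables.
\end{theorem}

Since the fugacity $u$ may vary with position, the theorem controls more than the total number. Write $N(J)$ for the number of real points in a Borel set $J\subset\R$, and $X_f=\sum_i f(x_i)$ for a linear statistic of the real points.

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that the following hold for every ensemble (\ref{Pi}).

{\rm(a)} Let $N(J)$ have mean $m$ and variance $\sigma^2>0$, and put $\varrho=\E(-1)^{N(J)}$. Then $\sigma^2\le2m$ and
\begin{equation}\label{LCLT}
\sup_{k\in\mathbb Z}\Big|\Pr(N(J)=k)-\frac{1+(-1)^k\varrho}{\sqrt{2\pi}\,\sigma}\,e^{-(k-m)^2/2\sigma^2}\Big|\le\frac C{\sigma^2}.
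\end{equation}

{\rm(b)} Let $f:\R\to[-1,1]$ be Borel, with $\Var X_f>0$. Then the Kolmogorov distance between $(X_f-\E X_f)/\sqrt{\Var X_f}$ and a standard normal variable is at most $C/\sqrt{\Var X_f}$.
\end{theorem}

For $J=\R$ the factor $1+(-1)^k\varrho$ equals $2$ on the integers of the same parity as $N$. (This factor reflects the lattice spacing, and is to be understood in the statement of the LCLT in \cite{Fo23} too.)

To obtain a limit theorem it remains to know that the variance diverges. We prove this for a general potential, for which no exact solution is available. Let $Q\in C^2(\C)$ be real valued, with $Q(\bar z)=Q(z)$ and $\liminf_{z\to\infty}Q(z)/\log|z|>1$. Its \emph{droplet} is the support of the probability measure $\eta$ that minimises $-\iint\log|z-w|\,d\eta\,d\eta+2\int Q\,d\eta$. Take
\begin{equation}\label{W1}
d\mu=a_N(x)e^{-NQ(x)}dx,\qquad d\nu=b_N(z)e^{-2NQ(z)}d^2z,
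\end{equation}
where $a_N,b_N$ are Borel functions such that, for fixed $K\ge1$ and $\gamma\ge0$,
\begin{equation}\label{W2}
K^{-1}\le a_N(x)\le K,\qquad K^{-1}\le(1+\sqrt N\im z)^\gamma\, b_N(z)\le K .
\end{equation}
The elliptic GinOE with fixed asymmetry corresponds to a quadratic $Q$ with $\gamma=1$. The random polynomials above, with $w=e^{-NQ}$, have $\gamma=0$.

\begin{theorem}\label{T3}
Assume (\ref{W1}) and (\ref{W2}). Suppose that the droplet has an interior point $x_0\in\R$ with $\nabla^2Q(x_0)>0$. Then there are $c,C>0$ and an interval $I$ centred at $x_0$ such that, for all large $N$,
\begin{equation}\label{sqrtN}
c\sqrt N\le\Var N_\R\le2\,\E N_\R\le C\sqrt N .
\end{equation}
Moreover
\begin{equation}\label{Varf}
\Var X_f\ge c\,|J|\sqrt N
\end{equation}
for every interval $J\subset I$ with $|J|\ge N^{-1/2}$ and every Borel $f:\R\to[-1,1]$ with $f\ge\frac12$ on $J$. In particular $N_\R$ satisfies (\ref{LCLT}) with error $O(N^{-1/2})$.
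\end{theorem}

Section \ref{S2} reviews earlier results and deduces Theorem \ref{T2} from Theorem \ref{T1}. Theorems \ref{T1} and \ref{T3} are proved in Sections \ref{S3} and \ref{S4}. Section \ref{S5} treats examples.

\section{Earlier results on the zeros and methodology}\label{S2}

Real zeros of $Z_N$ were found for the real spherical ensemble by Forrester and Mays \cite{FM12}, from an explicit factorisation. For the GinOE, for one truncated orthogonal matrix and for the elliptic GinOE, they follow from formulas $Z_N(\zeta)=\det(I+(\zeta-1)M)$ with $M$ real symmetric \cite{KPTTZ16,BF23,BMS23,Fo23}. The location of the zeros has since been used to obtain large deviation asymptotics \cite{BJLS25}. Each of these cases requires an exact solution of the model.

For particles confined to the real line more is known. Forrester and Lebowitz \cite{FL14} treated determinantal processes with Hermitian kernel. The recent preprint \cite{Beta} proves that the count in one interval has a real-rooted generating polynomial for $\beta$-ensembles with any $\beta>0$. Purbhoo \cite{Pu18} showed that the Pl\"ucker coordinates of a point in the totally non-negative Grassmannian are the coefficients of a stable polynomial. Applied to a Vandermonde matrix, this gives the case $\nu=0$ of Theorem \ref{T1}, in which $N_\R$ is constant.

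The new point is to include the conjugate pairs. We use a chain of free fermions close to half filling and evolve it in imaginary time. Space and time together parametrise $\C_+$. A real eigenvalue is an extra particle at the final time, and a conjugate pair is the removal of two adjacent particles at an earlier time. Hopping and pair removal both preserve the absence of zeros. This last fact is the mechanism behind the Heilmann--Lieb theorem on monomer-dimer systems \cite{HL72}, and its use with hopping matrices follows \cite{Pu18}.

The passage from a zero-free half plane to limit theorems goes back to Lebowitz, Pittel, Ruelle and Speer \cite{LPRS16}. We give the details in order to obtain the parity factor.

\begin{proof}[Proof of Theorem \ref{T2}, given Theorem \ref{T1}]
(a) Take $u=t$ on $J$ and $u=1$ elsewhere. Then all zeros $r$ of $F(t)=\E\,t^{N(J)}$ have $\re r\le0$. So $F$ is a product of linear and quadratic polynomials with non-negative coefficients, and $N(J)$ is distributed as a sum of independent variables $Y_j\in\{0,1,2\}$. The inequality $Y_j^2\le2Y_j$ gives $\sigma^2\le2m$.

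Let $\sigma_j^2=\Var Y_j\le1$, and let $\psi_j$ be the characteristic function of $Y_j-\E Y_j$. We have $1-\cos v\ge2v^2/\pi^2$ for $|v|\le\pi$. Together with Taylor's theorem this gives, for $|s|\le\pi/2$,
\[
|\psi_j(s)|^2\le1-4\sigma_j^2s^2/\pi^2,\qquad
|\psi_j(s)-e^{-\sigma_j^2s^2/2}|\le C\sigma_j^2|s|^3 .
\]
Multiplying and telescoping, we obtain on the same range
\begin{equation}\label{char}
|F(e^{is})|\le e^{-c\sigma^2s^2},\qquad
|F(e^{is})-e^{ims-\sigma^2s^2/2}|\le C\sigma^2|s|^3e^{-c\sigma^2s^2}.
\end{equation}

The function $F(-t)/F(t)=\pm\prod_r(t+\bar r)/(t-r)$ is analytic and bounded by $1$ for $\re t>0$, and equals $\varrho$ at $t=1$. By the Schwarz lemma it differs from $\varrho$ by at most $2|t-1|$. Hence
\begin{equation}\label{par}
|F(-e^{is})-\varrho F(e^{is})|\le2|s|e^{-c\sigma^2s^2},\qquad|s|<\pi/2 .
\end{equation}
Now substitute (\ref{char}) and (\ref{par}) in
\[
\Pr(N(J)=k)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-iks}\big(F(e^{is})+(-1)^kF(-e^{is})\big)\,ds .
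\]
Both error terms integrate to $O(\sigma^{-2})$. Extending the Gaussian integral to $\R$ costs another $O(\sigma^{-2})$, and (\ref{LCLT}) follows.

(b) We use the following theorem of Michelen and Sahasrabudhe \cite{MS19}. Suppose that a variable with values in $\{0,\dots,n\}$ has variance $\sigma^2$, and that all zeros of its generating function satisfy $|\arg t|\ge\delta$. Then its standardisation is within Kolmogorov distance $C/(\delta\sigma)$ of the normal law, with $C$ absolute.

For an integer $q\ge1$ let $f_q=\lfloor qf\rfloor$. By (\ref{LY}) with $u=t^{f_q}$, the theorem applies with $\delta=\pi/2q$ to $X_{f_q}$, shifted to have minimum $0$. Since $X_{f_q}/q\to X_f$ uniformly as $q\to\infty$, the claim follows.
\end{proof}

\section{The zeros of the generating functional and a proof of Theorem \ref{T1}}\label{S3}

Let $\mathcal H$ be the class of multi-affine polynomials that either vanish identically, or have no zero when all variables have positive real part. It contains the monomials and is closed under scalar multiplication. By Hurwitz's theorem it is closed under limits. It is therefore preserved by setting a variable to zero and by extracting the coefficient of a variable.

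The following is a special case of a lemma of Lieb and Sokal \cite{LS81}.

\begin{lemma}\label{L1}
Let $f=a+bv+cw+dvw\in\mathcal H$, where $a,b,c,d$ depend only on variables other than $v,w$. Then $f+sd$ and $f+scv$ belong to $\mathcal H$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Let $f\not\equiv0$, and fix the other variables in the right half plane. If $d=0$ there, then $f+sd=f$. Otherwise $b+dw=\lim_{v\to+\infty}f/v$ has no zero with $\re w>0$, so $\re(b/d)\ge0$. Thus
\[
f(v,w)+sd=f\Big(v+\frac s{w+b/d},\,w\Big)\ne0\qquad(\re v,\re w>0).
\]
The second operation is the conjugate of the first by the involution $f\mapsto vf(1/v,w)$, which preserves $\mathcal H$.
\end{proof}

Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. We identify the exterior algebra $\bigwedge\R^n$ with the real multi-affine polynomials by
\[
e_S=e_{j_1}\wedge\dots\wedge e_{j_k}\ \longleftrightarrow\ v_{j_1}\cdots v_{j_k},\qquad S=\{j_1<\dots<j_k\}.
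\]
Write $\iota_\ell$ for contraction with a linear functional $\ell$, so that
\begin{equation}\label{contr}
\iota_{\ell_k}\cdots\iota_{\ell_1}(y_1\wedge\dots\wedge y_k)=\det[\ell_a(y_b)]_{a,b=1}^k .
\end{equation}
When $\ell$ is the $j$-th coordinate we write $\iota_j$. Let $A$ be the adjacency matrix of the path on $\{1,\dots,n\}$, and let $U_t$ be the automorphism of $\bigwedge\R^n$ induced by $e^{tA}$.

\begin{lemma}\label{L2}
For $s,t\ge0$ the operators $1+s\,\iota_{j+1}\iota_j$ and $U_t$ preserve $\mathcal H$. For each $D\le n$, the wedge product of eigenvectors for the $D$ largest eigenvalues of $A$ belongs to $\mathcal H$.
\end{lemma}

\begin{proof}
If $j,j+1\in S$ then $\iota_{j+1}\iota_je_S=e_{S\setminus\{j,j+1\}}$, since the two contractions produce the same sign. Otherwise $\iota_{j+1}\iota_je_S=0$. So $1+s\,\iota_{j+1}\iota_j$ is the first operation of Lemma \ref{L1}.

For $|i-j|=1$, consider the matrix that sends $e_j$ to $e_j+se_i$ and fixes the other basis vectors. It induces the second operation of Lemma \ref{L1}. No sign arises because $i$ and $j$ are adjacent. By the Lie product formula, $e^{tA}$ is a limit of products of such matrices with $s\ge0$.

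Finally let $\Omega$ be the stated wedge product. Since $A$ is symmetric with simple spectrum, $\Omega$ spans the top eigenspace of the symmetric operator $U_t$ on $\bigwedge^D\R^n$ for $t>0$. Choose $e_S$ not orthogonal to $\Omega$. Then suitable multiples of $U_te_S\in\mathcal H$ converge to $\Omega$ as $t\to\infty$.
\end{proof}

We can now treat weights of finite support.

\begin{proposition}\label{P1}
Let $x_1<\dots<x_p$ be real, let $z_1,\dots,z_q\in\C_+$, and let $\nu_1,\dots,\nu_q\ge0$. Then
\begin{equation}\label{disc}
F(u_1,\dots,u_p)=\sum_{|S|+2|T|=N}\big|\Delta\big((\bar z_b,z_b)_{b\in T},(x_a)_{a\in S}\big)\big|\prod_{a\in S}u_a\prod_{b\in T}\nu_b
\end{equation}
belongs to $\mathcal H$. Here $S\subset\{1,\dots,p\}$ and $T\subset\{1,\dots,q\}$.
\end{proposition}

\begin{proof}
After a dilation, $|x_a|<1$ for all $a$. We may then write
\[
x_a=-\cos\alpha_a,\qquad z_b=-\cos(\beta_b+iy_b),
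\]
with $0<\alpha_1<\dots<\alpha_p<\pi$, $0<\beta_b<\pi$ and, after relabelling, $0<y_1\le\dots\le y_q$.

\smallskip\noindent\emph{The chain.} Take $n=2L-1$ with $L>N$, and put $\theta_j=\pi j/2L$. The eigenvectors of $A$ are
\[
\phi_r(j)=\sin(\pi j/2+r\theta_j),\qquad A\phi_r=-\lambda_r\phi_r,\quad\lambda_r=2\sin(\pi r/2L),\qquad|r|<L .
\]
Set $g_r=\frac12(\phi_r+\phi_{-r})$. For real $t$ the addition formula gives
\begin{equation}\label{g}
(e^{-tA}g_r)(j)=\sin\frac{\pi j}2\,\cos r\theta_j\,\cosh t\lambda_r+\cos\frac{\pi j}2\,\sin r\theta_j\,\sinh t\lambda_r .
\end{equation}
In particular $g_r$ vanishes on the set $E$ of the $L-1$ even sites. The vectors $\phi_r$ with $-L<r<N$ belong to the $L-1+N$ largest eigenvalues of $A$. So by Lemma \ref{L2},
\[
\Omega=g_0\wedge\dots\wedge g_{N-1}\wedge\phi_{-1}\wedge\dots\wedge\phi_{-(L-1)}\in\mathcal H .
\]

Choose odd sites $j_a,k_b$ with $\theta_{j_a}\to\alpha_a$ and $\theta_{k_b}\to\beta_b$ as $L\to\infty$. For large $L$ we have $j_1<\dots<j_p$ and $k_b<n$. Put $t_b=Ly_b/\pi$ and $P_b=1+2\nu_b\,\iota_{k_b+1}\iota_{k_b}$, and define
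\[
\Psi=U_{t_1}P_1\,U_{t_2-t_1}P_2\cdots U_{t_q-t_{q-1}}P_q\,U_{-t_q}\Omega .
\]
Since $U_{-t_q}\Omega$ is a multiple of $\Omega$, Lemma \ref{L2} shows that $\Psi\in\mathcal H$.

In the polynomial $\Psi$, extract the coefficient of $\prod_{j\in E}v_j$. Then put $v_{j_a}=u_a$, and set all remaining variables to zero. This gives a polynomial $F_L(u_1,\dots,u_p)\in\mathcal H$. We claim that suitable multiples of $F_L$ converge to $F$.

\smallskip\noindent\emph{The coefficients of $F_L$.} Conjugating the contractions by $U_{t_b}$ gives
\[
\Psi=\prod_{b=1}^q(1+2\nu_b\,\iota_{\ell_b'}\iota_{\ell_b})\,\Omega,\qquad
\ell_b(g)=(e^{-t_bA}g)(k_b),\quad\ell_b'(g)=(e^{-t_bA}g)(k_b+1).
\]
By (\ref{contr}), the coefficient of $\prod_{a\in S}u_a$ in $F_L$ is therefore
\[
\sum_{T:\,|S|+2|T|=N}D_{S,T}\prod_{b\in T}2\nu_b .
\]
Here $D_{S,T}$ is a determinant whose columns correspond to the factors of $\Omega$. Its rows are first the pairs $\ell_b,\ell_b'$ for $b\in T$, and then the coordinates in $\{j_a:a\in S\}\cup E$ in increasing order.

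Move the rows indexed by $E$ to the bottom. This produces the sign
\[
\prod_{a\in S}(-1)^{(j_a-1)/2}=\prod_{a\in S}\sin(\pi j_a/2),
\]
which cancels the signs in $g_r(j_a)=\sin(\pi j_a/2)\cos r\theta_{j_a}$. As the $g_r$ vanish on $E$, the matrix is now block triangular. The lower right block has determinant
\[
d_L=\det\big[(-1)^{i+1}\sin(\pi ri/L)\big]_{i,r=1}^{L-1}.
\]
This is independent of $S$ and $T$. It is non-zero because the discrete sine transform is invertible.

The upper left block is $N\times N$, with columns indexed by $r=0,\dots,N-1$. We have $t_b\lambda_r\to ry_b$ and $\cos(\pi(k_b+1)/2)=-\sin(\pi k_b/2)$. Remove the sign $\sin(\pi k_b/2)$ from both of the rows $\ell_b,\ell_b'$, which leaves the determinant unchanged. By (\ref{g}) these rows then converge to
\begin{align*}
\cos r\beta_b\cosh ry_b&=\re\cos r(\beta_b+iy_b),\\
-\sin r\beta_b\sinh ry_b&=\im\cos r(\beta_b+iy_b).
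\end{align*}

Let $V(z)$ be the row vector of Chebyshev polynomials of degrees $0,\dots,N-1$ evaluated at $-z$, so that $V(-\cos\omega)=(\cos r\omega)_{r=0}^{N-1}$. We have shown that $D_{S,T}/d_L$ converges to the determinant with rows $\re V(z_b),\im V(z_b)$ for $b\in T$, followed by $V(x_a)$ for $a\in S$. Now $\re V\wedge\im V=(2i)^{-1}\overline V\wedge V$. So this limit equals
\[
\kappa_N(2i)^{-|T|}\Delta\big((\bar z_b,z_b)_{b\in T},(x_a)_{a\in S}\big)=\kappa_N2^{-|T|}|\Delta|,
\]
where $\kappa_N\ne0$ is the product of the leading coefficients of the entries of $V$. For the last equality, note that $(z_b-\bar z_b)/i>0$, that the $x_a$ increase, and that all other factors of $\Delta$ occur in conjugate pairs.

Thus $F_L/(\kappa_Nd_L)\to F$, and so $F\in\mathcal H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $u_s=u+s\re u$ and $P(s)=\int\prod_iu_s(x_i)\,d\Pi_N$. This polynomial in $s$ is not identically zero. Indeed, if $k$ is the largest value that $N_\R$ takes with positive probability, then the coefficient of $s^k$ is positive.

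Restrict $\mu$ and $\nu$ to bounded sets of finite measure. Partition these sets into finitely many small cells, discard the null cells, and evaluate $|\Delta|$ at one chosen point of each cell. This replaces $P(s)$ by an expression (\ref{disc}), in which $u_a$ is the integral of $u_s\,d\mu$ over the $a$-th real cell. For $\re s>-1$ we have $\re u_a>0$. By Proposition \ref{P1}, the approximating polynomial is either identically zero or has no zeros in $\re s>-1$.

Let the mesh tend to zero, using the continuity of $|\Delta|$. Then remove the restriction by dominated convergence. Hurwitz's theorem gives $P(0)\ne0$, which is (\ref{LY}).

For constant $u=t$ this says that $t^\epsilon Z_N(t^2)\ne0$ when $\re t>0$. So the zeros of $Z_N$ lie in $(-\infty,0]$. As $Z_N(1)=1$, it is a product of factors $1-\lambda+\lambda\zeta$ with $0\le\lambda\le1$.
\end{proof}

\section{Growth of the variance and a proof of Theorem \ref{T3}}\label{S4}

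Put $h=N^{-1/2}$, and let $B(z,r)$ denote the open disc with centre $z$ and radius $r$. Throughout this section $N$ is large. The constants $c,C>0$ depend only on $Q,K,\gamma,x_0$, and may change from line to line.

The plan is to show that a positive fraction of the microscopic discs along $I$ contain exactly two points, which are free to be either real or conjugate. For this we need upper and lower bounds on the density of pairs. The use of weighted Lagrange polynomials for such bounds is familiar from planar Coulomb gases; see Ameur \cite{Am18}.

Regard $\M=\Pi_{N-2}/\Xi_N$, formed with the same weights (\ref{W1}), as a measure on monic real polynomials $p$ of degree $N-2$. Extend $b_N$ by $b_N(\bar z)=b_N(z)$, and set
\[
\Phi_p(z)=h^3|p(z)|^2e^{-2NQ(z)},\qquad G(z)=\int\Phi_p(z)\,d\M,\qquad W(z)=2b_N(z)\frac{|\im z|}h .
\]
For a non-real point $z$ of the configuration, let $p_z$ be the monic polynomial whose roots are the points other than $z,\bar z$. From (\ref{Pi}), for any $\psi\ge0$,
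\begin{equation}\label{Camp}
\E\sum_{z\ \text{non-real}}\psi(z,p_z)=h^{-2}\int_\C W(z)\int \psi(z,p)\,\Phi_p(z)\,d\M\,d^2z .
\end{equation}

We record two elementary estimates. On bounded sets, $NQ(z)$ differs by $O(1)$ from its mean over a disc or circle of radius $O(h)$ about $z$. Hence for $z$ in a bounded set and $g$ holomorphic in $B(z,h)$,
\begin{equation}\label{sub}
|g(z)|^2e^{-2NQ(z)}\le C\exp\Big(\frac1{\pi h^2}\int_{B(z,h)}\log\big(|g|^2e^{-2NQ}\big)\Big)\le\frac C{h^2}\int_{B(z,h)}|g|^2e^{-2NQ}.
\end{equation}
Also, by the growth of $Q$ and the maximum principle, there is a fixed $R$ such that every polynomial $g$ of degree at most $N$ satisfies
\begin{equation}\label{far}
|g(z)|e^{-NQ(z)}\le(2+|z|)^{-cN}\max_{|w|=1}|g(w)|e^{-NQ(w)},\qquad|z|\ge R .
\end{equation}

\begin{lemma}\label{Lup}
We have $G(z)\le C(1+|\im z|/h)^\gamma$ on $\C$, and $\E N_\R\le C\sqrt N$.
\end{lemma}

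\begin{proof}
Let $n(z)$ be the number of non-real points in $B(z,h)$. Put $M(z)=\E\,n(z)$ and $W_0(z)=(1+|\im z|/h)^{1-\gamma}$. The geometric mean of $W$ over $B(z,h)$ is at least $cW_0(z)$, since $\log|y|$ is locally integrable. So the first inequality of (\ref{sub}), Jensen's inequality and (\ref{Camp}) give
\begin{equation}\label{GM}
W_0(z)G(z)\le CM(z)
\end{equation}
on bounded sets.

We claim that $M(z_0)\le C$ for $|z_0|\le R+2$. We may assume that $M(z_0)\ge1$. Let $z_*$ maximise $M(z)e^{-|z-z_0|/h}$. Since $M\le N$, we have $|z_*-z_0|\le h\log N\le1$. Moreover $M(z_0)\le M(z_*)$, and $M\le e^6M(z_*)$ on $B(z_*,6h)$.

Let $z$ be one of the $n=n(z_*)$ non-real points in $B(z_*,h)$. Then $p_z$ has at least $n-2$ roots in $B(z,2h)$. Jensen's formula on $B(z,4h)$ gives
\[
4^n\le C\,\Phi_{p_z}(z)^{-1}\sup_{B(z_*,5h)}\Phi_{p_z}.
\]
Sum over these points and take expectations. By (\ref{Camp}), (\ref{sub}) and (\ref{GM}),
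\[
\E\,n4^n\le CW_0(z_*)\int\sup_{B(z_*,5h)}\Phi_p\,d\M\le\frac{CW_0(z_*)}{h^2}\int_{B(z_*,6h)}G\le C\,\E\,n .
\]
The function $n4^n$ is convex, so $4^{\E n}\le C$. This proves the claim.

The bound on $G$ for $|z|\le R+2$ now follows from (\ref{GM}). In turn (\ref{sub}) and (\ref{far}) give $G(z)\le(2+|z|)^{-cN}$ for $|z|\ge R$.

By the Cauchy--Schwarz inequality, the two-point correlation function of the real points satisfies
\[
\rho_{(2)}(s,t)\le K^2h^{-3}|s-t|\sqrt{G(s)G(t)} .
\]
Hence $\E\,N(J)(N(J)-1)\le C$ if $J$ is an interval of length $h$, and also if $J=\R\setminus[-R,R]$. So $\E\,N(J)\le C$ for these sets, and $O(h^{-1})$ of them cover $\R$.
\end{proof}

For real $x$ put
\[
H_x(z)=Q(x)+2\partial Q(x)(z-x)+\partial^2Q(x)(z-x)^2,
\]
where $\partial=\partial/\partial z$. By the symmetry of $Q$ this polynomial has real coefficients. Fix $r>0$ so small that $B(x_0,3r)$ lies in the droplet and
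\begin{equation}\label{Tay}
c|z-x|^2\le Q(z)-\re H_x(z)\le C|z-x|^2,\qquad x\in I:=[x_0-r,x_0+r],\quad|z-x|\le2r .
\end{equation}
This is possible by Taylor's theorem, as $\nabla^2Q(x_0)>0$.

\begin{lemma}\label{Llow}
We have $G(x)\ge c$ for all $x\in I$.
\end{lemma}

\begin{proof}
\emph{A peak polynomial.} Let $\widehat Q(z)=\int\log|z-w|\,d\eta(w)+\text{const}$. For the appropriate constant, Frostman's conditions \cite[Th.~I.1.3]{ST97} give $\widehat Q\le Q$ on $\C$, with equality on the droplet. Put $\varphi=(1-\varepsilon)\widehat Q+\varepsilon\min Q$. This function is subharmonic, with $\varphi\le Q$ and $\varphi\le(1-\varepsilon)\log(1+|z|)+C$. By (\ref{Tay}) we can fix $\varepsilon>0$ so that $\varphi\ge\re H_x+c$ on the annulus $r\le|z-x|\le2r$.

Let $\chi$ be a smooth cutoff, radial about $x$, equal to $1$ on $B(x,r)$ and supported in $B(x,2r)$. H\"ormander's theorem \cite[Th.~4.4.2]{Ho90} provides a solution of $\bar\partial v=e^{NH_x}\bar\partial\chi$ with
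\[
\int|v|^2e^{-2N\varphi}(1+|z|^2)^{-2}\le\int|e^{NH_x}\bar\partial\chi|^2e^{-2N\varphi}\le e^{-cN}.
\]
The function $g_0=\chi e^{NH_x}-v$ is entire. By this estimate it is a polynomial of degree at most $(1-\varepsilon)N+1\le N-3$.

Apply (\ref{sub}) to $v$ at points of $B(x,r/2)$, and to $g_0$ at the other points of a large fixed disc. Outside that disc use (\ref{far}). This yields
\begin{equation}\label{peak}
\big|g_0-\mathbf 1_{B(x,r/2)}e^{NH_x}\big|\,e^{-NQ}\le(2+|z-x|)^{-cN}\qquad\text{on }\C .
\end{equation}
Averaging $g_0(z)$ with $\overline{g_0(\bar z)}$, we may assume that $g_0$ is real.

By (\ref{Tay}) and (\ref{peak}), both $\int g_0\,d\mu$ and $\int h^{-2}(t-x)^2g_0(t)\,d\mu(t)$ lie between $ch$ and $Ch$. So for some $\lambda=O(1)$ the polynomial
\[
g(z)=\big(1-\lambda h^{-2}(z-x)^2\big)g_0(z)
\]
satisfies $\int g\,d\mu=0$. Its degree is less than $N$. With $\Gamma(t)=\int_{-\infty}^tg\,d\mu=-\int_t^\infty g\,d\mu$ we have
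\begin{equation}\label{gb}
|g(x)|e^{-NQ(x)}\ge\tfrac12,\qquad|g|e^{-NQ}\le C\omega,\qquad|\Gamma|\le Ch\,\omega,
\end{equation}
where $\omega(z)=e^{-c|z-x|^2/h^2}+(2+|z-x|)^{-cN}$.

\smallskip\noindent\emph{Interpolation.} Interpolate $g$ at the $N$ random points:
\[
g(x)=\sum_\xi g(\xi)\frac{P_\xi(x)}{P_\xi(\xi)},
\]
where $P_\xi$ is the monic polynomial whose roots are the other $N-1$ points. Now take expectations. For a non-real node $z$ we have $P_z(w)=(w-\bar z)p_z(w)$. So the contribution of these nodes has modulus at most
\[
2\int_{\C_+}|g(z)||z-x|\int|p(x)p(z)|\,d\M\,d\nu(z).
\]
The real nodes contribute
\[
\frac1{\Xi_N}\int P(x)\Big(\int g(s)\operatorname{sgn}P(s)\,d\mu(s)\Big)d\Pi_{N-1}(P).
\]
Since $\Gamma(\pm\infty)=0$, the inner integral has modulus at most $2\sum_t|\Gamma(t)|$, the sum being over the real roots of $P$. Writing $P(w)=(w-t)p(w)$, we can thus bound the contribution of the real nodes by
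\[
2\int_\R|\Gamma(t)||t-x|\int|p(x)p(t)|\,d\M\,d\mu(t).
\]

In both bounds use $\int|p(x)p(z)|\,d\M\le h^{-3}e^{NQ(x)+NQ(z)}\sqrt{G(x)G(z)}$. Together with (\ref{gb}) this gives
\[
\frac12\le\frac{C\sqrt{G(x)}}{h^3}\Big(\int_\C\omega\,|z-x|\sqrt G\,d^2z+h\int_\R\omega\,|t-x|\sqrt G\,dt\Big).
\]
By Lemma \ref{Lup} the bracket is $O(h^3)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
In view of Lemma \ref{Lup} and Theorem \ref{T2}(a), it suffices to prove (\ref{Varf}). The lower bound in (\ref{sqrtN}) is the case $f=1$, $J=I$.

\smallskip\noindent\emph{One disc.} For $x\in I$, consider the probability measure $\Phi_p(x)\,d\M/G(x)$ and the entire function
\[
\psi_p(z)=\frac{p(z)e^{-NH_x(z)}}{p(x)e^{-NH_x(x)}} .
\]
On $B(x,h)$, $|\psi_p(z)|^2$ is within constant factors of $\Phi_p(z)/\Phi_p(x)$. So by Lemmas \ref{Lup} and \ref{Llow} the mean of $h^{-2}\int_{B(x,h)}|\psi_p|^2$ is bounded. By Markov's inequality and Cauchy's estimates, there is a constant $\delta\in(0,\frac14)$ such that $|\psi_p-1|\le\frac12$ on $B(x,\delta h)$ with probability at least $\frac12$.

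Call $p$ \emph{$\kappa$-flat at $x$} if $p(x)\ne0$ and $\kappa^{-1}\le\Phi_p(z)/\Phi_p(x)\le\kappa$ on $B(x,\delta h)$. We have shown that, for a constant $\kappa_1$, the integral of $\Phi_p(x)\,d\M$ over the $\kappa_1$-flat polynomials is at least $G(x)/2$. Let $\mathcal E_x$ be the event that $B(x,\delta h)$ contains exactly two points, and that the polynomial of the other points is $\kappa_1$-flat at $x$. By (\ref{Camp}), $\Pr(\mathcal E_x)\ge c$.

\smallskip\noindent\emph{Many discs.} Choose $n=\lfloor|J|/h\rfloor$ points $y_1<\dots<y_n$ in $J$, spaced $h$ apart, such that the discs $B_i=B(y_i,\delta h)$ meet $\R$ inside $J$. For $z\in B_i$ and $w\in B_j$ with $i\ne j$,
\begin{equation}\label{cross}
\Big|\frac{(z-w)(y_i-y_j)}{(z-y_j)(y_i-w)}-1\Big|=\frac{|z-y_i||w-y_j|}{|z-y_j||y_i-w|}\le\frac1{9(i-j)^2}.
\end{equation}

Let $\mathcal A$ be the set of $i$ for which $B_i$ contains exactly two points. For $i\in\mathcal A$ let $p_i$ be the polynomial of the points outside $B_i$. Form $\tilde p_i$ from $p_i$ by moving the two roots in $B_j$ to $y_j$, for each $j\in\mathcal A\setminus\{i\}$. By (\ref{cross}), the functions $|p_i/p_i(y_i)|$ and $|\tilde p_i/\tilde p_i(y_i)|$ agree on $B_i$ up to an absolute constant factor. So for a suitable constant $\kappa_2$, the set
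\[
\mathcal G=\{i\in\mathcal A:\ \tilde p_i\text{ is $\kappa_2$-flat at }y_i\}
\]
contains $i$ on the event $\mathcal E_{y_i}$. Hence $\E|\mathcal G|\ge cn$.

The set $\mathcal G$ depends only on $\mathcal A$ and on the points outside $\bigcup_{i\in\mathcal A}B_i$. Condition on these data, and also on the points in $B_i$ for $i\in\mathcal A\setminus\mathcal G$. Write $\E'$ and $\Var'$ for the conditional mean and variance. What remains random is the pair of points in each $B_i$ with $i\in\mathcal G$.

Given all other points, the pair in $B_i$ is either real, with weight $\frac12|s-t||p_i(s)p_i(t)|\,d\mu(s)\,d\mu(t)$, or conjugate, with weight $2\im z\,|p_i(z)|^2\,d\nu(z)$. Whatever the positions of the other pairs, $p_i$ is $C$-flat at $y_i$. So by (\ref{W2}) each alternative has probability at least $c$. By (\ref{cross}), moving the pair in $B_j$ changes this conditional law by at most $C(i-j)^{-2}$ in total variation.

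For $i\in\mathcal G$ let $Y_i$ be the contribution of $B_i$ to $X_f$. It is $0$ for a conjugate pair, and lies in $[1,2]$ for a real pair. Let $T_i$ be $Y_i$ minus its conditional mean given all the other points. Then
\[
\E'(T_iX_f)=\E'\,T_i^2\ge c,\qquad|\E'(T_iT_j)|\le C(i-j)^{-2}\quad(i\ne j).
\]
The second bound holds because $T_i$ has conditional mean zero, while $T_j$ varies by at most $C(i-j)^{-2}$ as the pair in $B_i$ moves. Put $T=\sum_{i\in\mathcal G}T_i$. If $\mathcal G$ is not empty, the Cauchy--Schwarz inequality gives
\[
\Var'X_f\ge\frac{(\E'\,TX_f)^2}{\E'\,T^2}\ge c\,|\mathcal G| .
\]
Averaging over the conditioning, $\Var X_f\ge c\,\E|\mathcal G|\ge cn$. This is (\ref{Varf}).
\end{proof}

\section{Examples and discussion}\label{S5}

Consider first a product of $m$ independent $N\times N$ GinOE matrices, or of $m$ independent $N\times N$ truncations of Haar orthogonal matrices. By Theorem \ref{T1}, $Z_N$ has only real non-positive zeros for every $m$ and $N$. This explains the computations reported in \cite[\S4]{Fo23}. For GinOE products with $N$ even, $\Var N_\R$ has order $\sqrt N$ when $m$ is fixed \cite{FS23}, and order $N$ when $m/N$ is fixed \cite{AB22}. So the LCLT (\ref{LCLT}) holds in these regimes with errors $O(N^{-1/2})$ and $O(N^{-1})$ respectively.

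Theorems \ref{T1} and \ref{T2} survive conditioning on the absence of eigenvalues in a region, since this only restricts $\mu$ and $\nu$. They therefore apply to a GinOE matrix conditioned to be stable. They also apply to a monic real polynomial chosen uniformly among those with all roots in a given bounded, conjugation symmetric, open set meeting $\R$, and to the Mahler measure ensembles of \cite{SY15}.

The zero-free half plane also bounds correlations, uniformly in the weights and in $N$.

\begin{proposition}
For every ensemble (\ref{Pi}) with $\mu$ absolutely continuous, the correlation functions of the real points satisfy
\begin{equation}\label{clust}
\int_\R\big|\rho_{(2)}(x,y)-\rho_{(1)}(x)\rho_{(1)}(y)\big|\,dy\le\rho_{(1)}(x)\qquad\text{for almost every }x .
\end{equation}
\end{proposition}

\begin{proof}
Let $J\subset\R$ and $f:\R\to[-1,1]$ be Borel, and put $u_s=(1+sf)/(1-sf)$ for complex $|s|<1$. By Theorem \ref{T1}, the polynomial $v\mapsto\E\prod_i(u_s(x_i)+v\mathbf 1_J(x_i))$ has no zero with $\re v\ge0$. So its logarithmic derivative $g(s)$ at $v=0$ is analytic in $s$, with $\re g\ge0$. Direct differentiation gives
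\[
g(0)=\int_J\rho_{(1)}(x)\,dx,\qquad g'(0)=2\int_J\int_\R\big(\rho_{(2)}(x,y)-\rho_{(1)}(x)\rho_{(1)}(y)\big)f(y)\,dy\,dx .
\]
Carath\'eodory's inequality states that $|g'(0)|\le2g(0)$. Let $J$ vary, and then take the supremum over a countable weak-$*$ dense family of $f$.
\end{proof}

The half plane in Theorem \ref{T1} cannot be replaced by a wider sector about the positive axis, because $t^\epsilon Z_N(t^2)$ has non-zero imaginary roots whenever $N_\R$ is not constant. Theorem \ref{T3} gives the order of the mean and variance, but not their leading constants. Our argument also depends on the form (\ref{Pi}), and so does not apply to matrices with independent non-Gaussian entries. Whether an LCLT for $N_\R$ holds for those is left open here.

\end{document}
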